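# Deterministic Identification Over Smooth Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the senders of a multiple-access channel (MAC) compete for rate in deterministic identification. For $K$ senders with inputs in cubes, a finite output alphabet, a $C^\infty$ channel law and strictly feasible continuous cost constraints, the maximal-error capacity region is determined on the $n\log n$ scale. It is the closure of a union of polymatroids, given by half the ranks of the partial Jacobians of the channel law. Without smoothness, even pairwise distinguishable outputs do not suffice: on a MAC with countable inputs, a modification that decreases no Hellinger distance can almost halve the sum capacity. If the error is averaged over the messages of the other senders, the region is a hyperrectangle. We determine it for all finite MACs, and for smooth MACs with positive transition probabilities. In the smooth case, a side can exceed by any factor the capacity of a single encoder that controls all inputs.

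## I. Introduction

In identification [1], [2], a receiver tests whether one message of its choice was sent. With deterministic encoding over a finite channel, the number of messages is exponential in the block length $n$, and the capacity depends only on which inputs have different output distributions [2], [3]. With continuous inputs, deterministic identification (DI) supports $2^{Rn\log n}$ messages. For finite outputs, Colomer, Deppe, Boche and Winter placed the best $R$ between a quarter and a half of a Minkowski dimension [4]. Building on galaxy codes [5], they later proved that it equals $1/2$ for Gaussian [6] and Bernoulli channels [7].

Rosenberger, Ibrahim, Deppe and Ferrara [8] studied DI over finite MACs. They stated that, under an injectivity condition, the capacity region is a hyperrectangle, so that the senders do not compete. Section II-C shows that this fails under maximal error. This raises the question of what decides whether the senders compete. On the $n\log n$ scale we know of no earlier capacity region for a MAC; see also the survey [9].

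We answer the question for all smooth MACs with finite output (Theorem 1). For an analytic law, a set of senders obtains rate $1/2$ for each dimension in which it can move the output distribution. The obstacle is that the interference has far too high a rate to be decoded, and enters the output nonlinearly. We remove it with real parity checks, which give the receiver several independent estimates of every input letter at negligible cost in rate.

Two further results complete the picture. For one sender, sufficiently reliable pairwise distinguishability yields a DI code [4]. Theorem 2 shows that, for two senders with countable alphabets, the capacity region is not even monotone in the pairwise distances. Theorem 3 gives an error criterion under which the hyperrectangle of [8] does hold, with no injectivity condition, for finite MACs and for strictly positive smooth MACs.

## II. Setup and preliminaries

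Sender $k\in[K]$ has the alphabet $\mathcal X_k$, and $\boldsymbol{\mathcal X}=\prod_k\mathcal X_k$. The channel $W:\boldsymbol{\mathcal X}\to\mathcal P(\mathcal Y)$ is memoryless, and $\mathcal Y$ is always finite. We call $W$ *finite* if all $\mathcal X_k$ are finite. We call it *smooth* if $\mathcal X_k=[0,1]^{d_k}$ and each $W(y|\cdot)$ is the restriction of a $C^\infty$ function. For smooth $W$ and $S\subseteq[K]$, let

$$r_S(\mathbf x)=\operatorname{rank}\frac{\partial W(\cdot|\mathbf x)}{\partial \mathbf x_S},\qquad \mathbf x_S=(x_k)_{k\in S}.$$

The cost functions $\phi_k:\mathcal X_k\to\mathbb R_+$ are continuous, and the constraints satisfy $\Phi_k>\min\phi_k$. All input distributions have finite support. Unmarked vector norms are Euclidean.

### A. Deterministic identification codes

A DI code consists of encoders $f_k:[M_k]\to\mathcal X_k^n$, whose codewords have average cost at most $\Phi_k$, and of a test on $\mathcal Y^n$ for each $k$ and $m'\in[M_k]$. This test should accept exactly when $m_k=m'$. Let $e_k(m'|\mathbf m)$ be its error probability when $\mathbf m$ is sent. The code has *maximal error* $\lambda$ if $e_k(m'|\mathbf m)\le\lambda$ for all $k,m',\mathbf m$. In [8], a test may also depend on hypotheses about the other senders. Fixing those hypotheses gives the present form.

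A tuple $\mathbf R\in\mathbb R_+^K$ is achievable if, for every $\lambda>0$ and all large $n$, there is such a code with $\log M_k\ge R_k\,n\log n$ for all $k$. The closure of the achievable set is $\mathsf C_{\rm DI}$. For finite channels, $n\log n$ is replaced by $n$.

Distinct message tuples must have output laws at total variation distance at least $1-2\lambda$. We combine this with the standard Hellinger bound

$$d_{\rm TV}\big(W^n(\cdot|\mathbf x^n),W^n(\cdot|\tilde{\mathbf x}^n)\big)^2\le\sum_{i=1}^n\sum_y\Big(\sqrt{W(y|\mathbf x_i)}-\sqrt{W(y|\tilde{\mathbf x}_i)}\Big)^2. \tag{1}$$

### B. Layered codes and coverings

The first lemma is a version of the layered codes with projection tests in [5]–[7]. We prove a form that needs only second moments.

**Lemma 1.** Fix $J\in\mathbb N$. For integers $2\le Q\le\nu$ and real $\alpha\ge Q^2/\sqrt\nu$, there are a set $\mathcal B\subseteq\{0,\dots,Q^J-1\}^\nu$ of size at least $Q^{J\nu}e^{-O(\nu)}$ and a test for each $b'\in\mathcal B$ with the following property. If $b\in\mathcal B$ and a random vector $Z$ satisfy

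$$\mathbb E\langle v,Z-\alpha b\rangle^2\le\sigma^2\|v\|^2\quad\text{for all }v\in\mathbb R^\nu, \tag{2}$$

then the test decides from $Z$ whether $b=b'$, with error at most $16J\sigma^2/Q^2$.

*Proof.* At most $e^{4\nu}(\sum_{j\in\mathbb Z}e^{-j^2})^\nu\le e^{5\nu}$ integer vectors have norm at most $2\sqrt\nu$. Hence $\mathbb Z^\nu$ has a greedy colouring with at most $e^{5\nu}$ colours in which distinct points of one colour are more than $2\sqrt\nu$ apart.

For $0\le l\le J$, divide with remainder in each coordinate to write $b=Q^lu_l(b)+w_l(b)$. Classify the words by the colours of $u_0,\dots,u_{J-1}$ and by the integers $\|w_1\|^2,\dots,\|w_J\|^2$. There are $e^{O(\nu)}$ classes. Let $\mathcal B$ be the largest.

For distinct $b,b'\in\mathcal B$, let $l\ge1$ be minimal with $u_l(b)=u_l(b')$. It exists because $u_J=0$. The colouring at level $l-1$ gives $\|b'-b\|\ge Q^{l-1}(2\sqrt\nu-\sqrt\nu)$. Also, $b'-b=w_l(b')-w_l(b)$, and these two remainders have equal norms. Therefore

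$$\langle w_l(b'),b'-b\rangle=\tfrac12\|b'-b\|^2\ge\tfrac12Q^{2l-2}\nu.$$

The vectors $v_j=w_j(b')/(Q^j\sqrt\nu)$, $j\in[J]$, have norm at most one, and $\langle v_l,\alpha b'-\alpha b\rangle\ge\alpha\sqrt\nu/(2Q)\ge Q/2$. Accept $b'$ if $\langle v_j,\alpha b'-Z\rangle<Q/4$ for all $j$. Markov's inequality and (2) bound both errors. ∎

The converses use Yomdin's quantitative Sard theorem for polynomials.

**Theorem A** ([10]; see [11, Ch. 7]). Let $P:\mathbb R^d\to\mathbb R^q$ be polynomial of degree at most $D$. Suppose that, on $E\subseteq[0,1]^d$, the $j$-th largest singular value of its Jacobian is at most $\beta_j$, where $\beta_1\ge\beta_2\ge\cdots$. Then $P(E)$ is covered by at most $C(d,q,D)\sum_{j=0}^{\min(d,q)}\beta_1\cdots\beta_j\,\epsilon^{-j}$ balls of radius $\epsilon$.

**Lemma 2.** Let $\mathcal F$ be a family of smooth functions on $[0,1]^d$ whose derivatives of each order are uniformly bounded. Fix $\delta,C_0>0$, and let $\epsilon>0$ be small. Let $E$ lie in a subcube of side at most $\epsilon^\delta$, and let $a_F\in[1,1/\epsilon]$ be weights. Suppose that, at every $x\in E$:

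- $a_F\|\nabla F(x)\|\le C_0$ for all $F\in\mathcal F$;
- all gradients $\nabla F(x)$ lie within $\epsilon^2$ of one subspace of dimension at most $r$, which may depend on $x$.

Then $E$ splits into $O(\epsilon^{-r})$ parts, on each of which every $a_FF$ varies by $O(\epsilon)$. The constants depend only on $d,\delta,C_0$ and the derivative bounds.

*Proof.* On the subcube, the Taylor polynomial $P_F$ of degree $\lceil3/\delta\rceil$ approximates $F$ and its gradient within $O(\epsilon^3)$. The polynomials $a_FP_F$ form a bounded set in a space of bounded dimension. Choose from them a basis $P_1,\dots,P_q$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, each $a_FP_F$ has coefficients in $[-2,2]$ in this basis.

On $E$, the Jacobian of $P=(P_1,\dots,P_q)$ has singular values $O(1)$, and those after the $r$-th are $O(\epsilon)$. By Theorem A, $O(\epsilon^{-r})$ balls of radius $\epsilon$ cover $P(E)$. Their preimages give the parts. ∎

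### C. Previous results

We use the single-sender theorem for finite channels.

**Theorem B** ([3]). The DI capacity of a finite single-sender channel $V$ is $\max\{H([X]):\mathbb E\phi(X)\le\Phi\}$, where $[x]$ is the class of inputs with the same output distribution as $x$.

For the noisy modulo-2 adder $Y=X_1\oplus X_2\oplus Z$, the region given in [8] is $[0,1]^2$. However, two message pairs with the same sum $f_1(m_1)\oplus f_2(m_2)$ have the same output law. If each sender's test has maximal error below $1/2$, then $M_1M_2\le2^n$, so $R_1+R_2\le1$. The inner bound of [8] therefore does not hold for this criterion, and we use only the model of that paper.

## III. Results

### A. Maximal error criterion

The following proposition turns a nonlinear channel into non-interfering linear ones, up to a bias of arbitrarily high order. Each real input is encoded on its own, so the inputs may belong to different senders.

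**Proposition 1.** Let $V$ be a smooth map from a neighbourhood of $0\in\mathbb R^r$ to $\mathcal P(\mathcal Y)$, with Jacobian of rank $r$ at $0$. For every integer $D\ge2$ and every $\gamma\in(0,1)$, there are integers $N\ge\ell\ge(1-\gamma)N>0$, a linear map $G:\mathbb R^\ell\to\mathbb R^N$ and a function $T:\mathcal Y^N\to(\mathbb R^\ell)^r$ with the following property. If the $a$-th input of $V^N$ is the sequence $Gt_a$, for each $a\in[r]$, then

$$\mathbb E\,T(Y^N)=t+O(\|t\|^D)\qquad\text{as }t=(t_1,\dots,t_r)\to0.$$

The proof is in Section V.

*Remark 1.* One use of $V$ gives unbiased estimates only of linear functions of $V(\cdot|t)$, and the inverse of $V$ need not be linear. Repeating each letter would make polynomials estimable, but would divide the rate by their degree. Proposition 1 avoids this loss.

For a random input tuple $\mathbf X$, whose components may be dependent, define

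$$\mathcal R(\mathbf X)=\Big\{\mathbf R\in\mathbb R_+^K:\ \sum_{k\in S}R_k\le\tfrac12\,\mathbb E\,r_S(\mathbf X)\ \text{ for all }S\subseteq[K]\Big\}.$$

**Theorem 1.** For every smooth MAC with finite output and cost constraints as in Section II,

$$\mathsf C_{\rm DI}=\operatorname{cl}\bigcup_{\mathbf X:\ \mathbb E\phi_k(X_k)\le\Phi_k\ \forall k}\mathcal R(\mathbf X).$$

The converse holds for each fixed $\lambda<1/2$.

*Remark 2.* If $W$ is analytic, all ranks attain their maxima $r_S^*$ on a common dense open set. This set contains a point that meets the cost constraints. Hence

$$\mathsf C_{\rm DI}=\Big\{\mathbf R\in\mathbb R_+^K:\ \sum_{k\in S}R_k\le r_S^*/2\ \text{ for all }S\Big\},$$

whatever the costs. This is a hyperrectangle exactly when $r^*_{[K]}=\sum_kr^*_{\{k\}}$.

*Proof of achievability.* First fix an interior point $\mathbf x$. For $k=1,\dots,K$, choose $r_{[k]}(\mathbf x)-r_{[k-1]}(\mathbf x)$ coordinates of sender $k$, such that all chosen columns of the Jacobian are linearly independent. Freeze the other coordinates. The deviations of the $r=r_{[K]}(\mathbf x)$ chosen coordinates from $\mathbf x$ are the inputs of a channel $V$ as in Proposition 1.

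Fix $J$ and $\gamma$, and apply the proposition with $D=J+3$. Use $\lfloor n/N\rfloor$ blocks of length $N$, and send $\mathbf x$ in the remaining positions. Take $\mathcal B$ from Lemma 1 with

$$\nu=\ell\lfloor n/N\rfloor,\qquad Q=\lfloor\nu^{1/(2D)}\rfloor,\qquad\alpha=Q^{-J-1}\ge Q^2/\sqrt\nu.$$

A message of sender $k$ consists of one word $b_a\in\mathcal B$ for each of its chosen coordinates $a$. The sender cuts $\alpha b_a$ into pieces of length $\ell$ and encodes each piece by $G$. All deviations are $O(1/Q)$, so the inputs are admissible for large $n$.

The receiver applies $T$ to every block and obtains an estimate $Z_a\in\mathbb R^\nu$ of $\alpha b_a$. Uniformly in the messages of all senders,

$$\|\mathbb EZ_a-\alpha b_a\|=O(\sqrt\nu\,Q^{-D})=O(1).$$

The blocks are independent and $T$ is bounded, so $\operatorname{Var}\langle v,Z_a\rangle=O(\|v\|^2)$. Thus (2) holds with $\sigma=O(1)$. Accept a message if the tests of Lemma 1 accept all its words. The maximal error is $O(Q^{-2})$, and each chosen coordinate carries asymptotic rate at least $(1-\gamma)J/(2J+6)$. This tends to $1/2$ as $J\to\infty$ and $\gamma\to0$.

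Now let $\mathbf X\sim p$ meet the cost constraints. By moving an arbitrarily small mass to a point that minimizes all costs, we may assume that it meets them strictly. We may also move its atoms slightly into the interior, since small perturbations do not lower ranks.

Divide the block into segments of relative lengths $p(\mathbf x)$, and use the code for $\mathbf x$ in each. A message is a tuple of segment messages, and it is accepted if all segments accept. The average costs tend to $\mathbb E\phi_k(X_k)$, and the rates approach

$$R_k=\tfrac12\,\mathbb E\big[r_{[k]}(\mathbf X)-r_{[k-1]}(\mathbf X)\big].$$

The same holds for every ordering of the senders. The function $S\mapsto\mathbb E\,r_S(\mathbf X)$ is monotone and submodular. By Edmonds' theorem [12], every point of $\mathcal R(\mathbf X)$ is dominated by a convex combination of these $K!$ points. A further division into segments achieves such combinations. ∎

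*Proof of the converse.* Let $d=\sum_kd_k$. Substitute $x=\sin^2(\pi\theta/2)$ in every input coordinate. This preserves codes and costs and increases no rank. We may thus assume that each $W_y=W(y|\cdot)$ is smooth, periodic and nonnegative on $\mathbb R^d$. Minimizing over $h$ in $0\le W_y+\langle\nabla W_y,h\rangle+C\|h\|^2$ gives

$$\|\nabla W_y\|=O\big(\sqrt{W_y}\big). \tag{3}$$

Take a code with maximal error $\lambda<1/2$. Fix $\delta>0$ and put $\epsilon=1/(\sqrt n\log n)$. Cut each $\mathcal X_k$ into cubes of side $1/\lceil\epsilon^{-\delta}\rceil$. For each sender, keep a largest set of messages whose codewords visit the same sequence of cubes. For large $n$, this costs at most $d\delta$ in sum rate. At time $i$, all remaining input tuples lie in one cube $\Delta_i\subseteq\boldsymbol{\mathcal X}$.

*a) One point controls all ranks.* Put $\tau=\epsilon^{3d}$, and let $g$ be the number of minors of the Jacobian of $W$. Call a minor *large* if its absolute value exceeds $\tau$ somewhere on $\Delta_i$. We claim that all large minors are nonzero at a common point $\boldsymbol\xi_i\in\Delta_i$.

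On $\Delta_i$, each minor is within $O(\tau^{g+1})$ of a Taylor polynomial whose degree does not depend on $n$. For at most $g$ polynomials of bounded degree on a cube, the supremum norm of the product is at least a positive constant times the product of the supremum norms. This follows by compactness and scaling. The product of the large minors therefore has supremum at least $c\tau^g-O(\tau^{g+1})>0$, which proves the claim.

Fix $S$ and let $r=r_S(\boldsymbol\xi_i)$. Every minor of order $r+1$ of $\partial W/\partial\mathbf x_S$ vanishes at $\boldsymbol\xi_i$, so it is not large. The $(r+1)$-th singular value of this matrix, if there is one, is thus $O(\tau^{1/(r+1)})=O(\epsilon^3)$ throughout $\Delta_i$. At each point of $\Delta_i$, the gradients $\nabla_{\mathbf x_S}W_y$ consequently lie within $\epsilon^2$ of an $r$-dimensional subspace.

*b) Covering a slice.* Fix the inputs of the senders outside $S$. Split the resulting slice of $\Delta_i$ into $O((\log n)^{|\mathcal Y|})$ sets, according to the powers of two $a_y$ defined by

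$$\tfrac12<a_y\max\{\sqrt{W_y},\epsilon\}\le1.$$

By (3) and step a), Lemma 2 applies on each set to the functions $W_y$ with weights $a_y$. Two values $w,w'$ of $W_y$ on one of the resulting parts satisfy $|w-w'|=O(\epsilon\max\{\sqrt w,\epsilon\})$, and hence $|\sqrt w-\sqrt{w'}|=O(\epsilon)$. The slice thus splits into

$$O\big((\log n)^{|\mathcal Y|}\,\epsilon^{-r_S(\boldsymbol\xi_i)}\big)$$

parts, on each of which every $\sqrt{W_y}$ varies by $O(\epsilon)$.

*c) Counting.* Fix a remaining message for each sender outside $S$. Suppose that two remaining message tuples of the senders in $S$ visit the same part at every time. By (1), their output laws are at distance $O(\sqrt n\,\epsilon)=o(1)$, which is impossible. Counting the sequences of parts gives

$$\sum_{k\in S}\frac{\log M_k}{n\log n}\le\frac1{2n}\sum_{i=1}^nr_S(\boldsymbol\xi_i)+d\delta+o(1)\qquad\text{for all }S.$$

The empirical distribution of the $\boldsymbol\xi_i$ does not depend on $S$. By uniform continuity, it meets the cost constraints up to $o(1)$. Moving mass $o(1)$ to a cost minimizer restores them. Let $n\to\infty$ and then $\delta\to0$. ∎

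This converse uses only pairwise distinguishability, so for smooth MACs pairwise distinguishability and DI allow the same rates. For general MACs they do not.

**Theorem 2.** For every $d\in\mathbb N$, there are two-sender MACs $W^+$ and $W^\pm$, with the same countable input alphabets, output alphabet $\{-1,1\}^{2d}$ and no cost constraints, such that:

1. for any two input sequences, the Hellinger distance of the output laws is at least as large under $W^\pm$ as under $W^+$;
2. $\mathsf C_{\rm DI}(W^+)\supseteq[0,\frac d{d+2}]^2$;
3. $\mathsf C_{\rm DI}(W^\pm)\subseteq\{R_1+R_2\le1\}$.

*Proof.* Both alphabets are the disjoint union of the levels $\{0,1\}^{dl}$, $l\ge1$. Read a letter $x$ of level $l$ as $d$ binary fractions with $l$ digits each, which gives $h(x)\in[0,1)^d$. The $2d$ output signs are independent. Their mean vector is zero if the two levels differ. If both levels equal $l$, it is

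$$\mu^+=2^{-dl/2}\big(h(x_1),h(x_2)\big)\ \text{ for }W^+,\qquad\mu^\pm=(-1)^{\langle x_1,x_2\rangle}\mu^+\ \text{ for }W^\pm.$$

*Part 1.* Signs with means $u$ and $v$ have squared Bhattacharyya coefficient $\frac12\big(1+uv+\sqrt{(1-u^2)(1-v^2)}\big)$. For $u,v\ge0$, changing signs cannot increase it. The coefficient is multiplicative over independent coordinates.

*Part 2.* Fix $J$, and let $Q$ be the largest power of two with $Q^{J(1+d/2)+2}\le\sqrt n$. Both senders use the level with $2^l=Q^J$, and each sends $d$ words from Lemma 1 with $\nu=n$. Every output coordinate satisfies (2) with $\alpha=Q^{-J(1+d/2)}$ and $\sigma=1$. Each sender obtains rate $dJ/(J(d+2)+4)$. Let $J\to\infty$.

*Part 3.* For nonempty $T\subseteq[2d]$, the matrix $H_T(x_1,x_2)=\prod_{j\in T}\mu^\pm_j$ is block diagonal, with blocks of size $2^{dl}$. If $|T|=1$, each block is an orthogonal Hadamard matrix multiplied by a diagonal contraction. If $|T|\ge2$, its entries have modulus at most $2^{-dl}$. In both cases $H_T$ has operator norm at most one.

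Let $A,B$ be the codebooks of a code with maximal error $\lambda<1/2$. Put $\Theta=\kappa n$ for a large constant $\kappa$, and suppose that $|A||B|>\Theta^n$. We use a density-restoring restriction, as in communication complexity [13]. Fix the letters of both senders on a set $I\subseteq[n]$, and let $A',B'$ be the sets of consistent codewords. Choose $I$ and the letters to maximize $|A'||B'|\Theta^{|I|}$. Then $|A'||B'|>1$. We assume $|A'|\ge2$; the other case follows by transposition.

For $U\subseteq[n]\setminus I$, let $p_U$ and $q_U$ be the marginals on $U$ of the uniform laws on $A'$ and $B'$. Maximality gives $\|p_U\|_\infty\|q_U\|_\infty\le\Theta^{-|U|}$.

Let $P_a$ be the law of the outputs outside $I$ when sender 1 sends $a\in A'$ and sender 2 sends a uniform word of $B'$. Its Fourier coefficient for nonempty sets $(T_i)_{i\in U}$ is $(Hq_U)(a_U)$, where $H=\bigotimes_{i\in U}H_{T_i}$. The mean square of this coefficient over $a\in A'$ is at most

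$$\|p_U\|_\infty\|Hq_U\|^2\le\|p_U\|_\infty\|q_U\|_\infty\le\Theta^{-|U|}.$$

By Parseval's identity, the mean $\chi^2$-divergence of $P_a$ from the uniform law is at most

$$(1+4^d/\Theta)^n-1\le e^{4^d/\kappa}-1=:\zeta.$$

The two words $a,a'$ with the smallest divergences therefore satisfy $d_{\rm TV}(P_a,P_{a'})\le\sqrt\zeta$. The outputs on $I$ are independent of the others and have the same law throughout $A'\times B'$. The test for $a$ thus forces $1-2\lambda\le\sqrt\zeta$, which is false for large $\kappa$. Hence $M_1M_2\le(\kappa n)^n$. ∎

### B. Error averaged over the other senders

We now require, for all $k$, $m'$ and $m_k$, that the average of $e_k(m'|\mathbf m)$ over $(m_j)_{j\ne k}$ be at most $\lambda$. Denote the resulting region by $\overline{\mathsf C}_{\rm DI}$. The average-error criterion of [8] also averages over $m_k$, which allows arbitrarily large codes. Here each sender keeps a worst-case guarantee for its own messages.

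Write $\mathbf s$ for the inputs of the senders other than $k$. Let $[x_k]$ be the class of letters that give the same function $(y,\mathbf s)\mapsto W(y|x_k,\mathbf s)$ as $x_k$. For smooth $W$, let

$$\rho_k(x_k)=\dim\operatorname{span}\{\nabla_{x_k}W(y|x_k,\mathbf s):\ \text{all }y,\mathbf s\}.$$

**Theorem 3.** In both of the following cases, $\overline{\mathsf C}_{\rm DI}=\prod_k[0,C_k]$. The optimization is over all $X_k$ with $\mathbb E\phi_k(X_k)\le\Phi_k$.

1. $W$ is finite and $C_k=\max H([X_k])$, on the scale $n$.
2. $W$ is smooth, $W(y|\mathbf x)>0$ for all $y$ and $\mathbf x$, and $C_k=\frac12\sup\mathbb E\,\rho_k(X_k)$, on the scale $n\log n$.

*Proof of the converse.* In case 1, distinct messages of sender $k$ need distinct sequences of classes. By the method of types, at most $(n+1)^{|\mathcal X_k|}2^{nC_k}$ such sequences occur.

In case 2, take $\epsilon$ and $\delta$ as in the converse of Theorem 1. Restrict only the code of sender $k$ to one sequence of cubes. In the $i$-th cube, let $\xi_i$ maximize $\rho_k$. Apply Lemma 2 to the family of all $W(y|\cdot,\mathbf s)$, with unit weights. It gives $O(\epsilon^{-\rho_k(\xi_i)})$ parts. Since $W$ is bounded away from zero, every $\sqrt{W(y|\cdot,\mathbf s)}$ varies by $O(\epsilon)$ on each part.

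By (1), two codewords that visit the same parts have output laws at distance $o(1)$, uniformly in the other messages and hence also after averaging over them. Counting as in step c) gives $R_k\le C_k$. ∎

*Proof of achievability.* A sender whose input never affects $W$ has $C_k=0$. Give it one cheapest codeword and disregard it. Each $C_k$ is concave in $\Phi_k$, so lowering the constraints by a small $\eta>0$ costs arbitrarily little rate.

Choose finite nonempty sets $\mathcal A_j\subseteq\mathcal X_j$ and a small $\gamma>0$. A *pattern letter* of sender $j$ is a star with probability $1-\gamma$, and is otherwise uniform on $\mathcal A_j$. Define a single-sender channel $V_k$ as follows. It draws independent pattern letters $\mathbf s$ for the other senders. If one of them is a star, it outputs an erasure. Otherwise it outputs $(\mathbf s,Y)$, where $Y\sim W(\cdot|x_k,\mathbf s)$.

In case 1, take $\mathcal A_j=\mathcal X_j$. The rows of $V_k$ then correspond to the classes $[x_k]$, and Theorem B applies. In case 2, fix nearly optimal distributions for the $X_k$. Take the $\mathcal A_j$ large enough that the Jacobian of each $V_k$ has rank $\rho_k$ at every atom of $X_k$, and apply Theorem 1 with one sender.

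In both cases, $V_k$ has an inner DI code of length $\nu=\lfloor(1-2\gamma)n\rfloor$, cost at most $\Phi_k-\eta$, error at most $\lambda$ and rate close to $C_k$. This rate does not depend on $\gamma$.

For each sender, draw $n^2$ independent patterns, each of $n$ independent pattern letters. With probability tending to one, all of them have at least $\nu$ stars. A message is a pair of a pattern index and an inner message. The sender writes its inner codeword into the first $\nu$ stars and a fixed letter into the other stars. Elsewhere it sends the pattern letters.

The indices are transmitted in a prefix, one sender at a time. Each sender has two letters with different output laws for some fixed input of the others. Repetition coding over $\lceil\sqrt n\rceil$ channel uses therefore conveys its index with vanishing error.

From the indices, the receiver forms the output of $V_k^\nu$ on the data positions of sender $k$. Its law does not depend on the other inner messages. The receiver accepts a message if the index matches and the inner test accepts.

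It remains to fix the patterns, which we do as in Ahlswede's elimination technique [14]. Condition on a pattern of sender $k$ with at least $\nu$ stars, and fix a sent and a tested inner message. The error of the inner test, averaged over the other indices, has expectation at most $\lambda$. Changing one pattern changes this average by at most $n^{-2}$. By McDiarmid's inequality, it exceeds $2\lambda$ with probability at most $e^{-2\lambda^2n^2/K}$.

There are only $2^{O(n\log n)}$ such conditions, so some fixed choice of patterns meets all of them. The resulting code is deterministic and has error at most $2\lambda+o(1)$. A fraction $2\gamma+o(1)$ of its letters lies outside the inner codeword. For small $\gamma$, it therefore meets the cost constraints and loses arbitrarily little rate. ∎

## IV. Examples

We impose no cost constraints in this section.

### A. Adder MAC with Bernoulli inputs

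Sender $k$ chooses $x_k\in[0,1]$. The channel draws independent bits $B_k\sim\operatorname{Bern}(x_k)$ and outputs $Y=B_1+B_2$. The map

$$\big(W(2|\mathbf x),W(0|\mathbf x)\big)=\big(x_1x_2,\ (1-x_1)(1-x_2)\big)$$

has Jacobian determinant $x_1-x_2$. By Remark 2, $\mathsf C_{\rm DI}=[0,\frac12]^2$, which doubles the sum rate of time division. Every function of $Y$ has a mean of the form $a+b(x_1+x_2)+cx_1x_2$, so no single-letter statistic isolates one sender.

### B. Modulo-2 adder and multiplier MACs

With the same bits, let $Y=B_1\oplus B_2\oplus Z$ or $Y=B_1B_2\oplus Z$, where $Z\sim\operatorname{Bern}(q)$ and $0<q<1/2$. The maximal rank is one for every nonempty $S$. Hence $\mathsf C_{\rm DI}$ is the triangle $R_1+R_2\le\frac12$, while $\overline{\mathsf C}_{\rm DI}=[0,\frac12]^2$.

Restricting these two channels and that of Section IV-A to $x_k\in\{0,1\}$ gives the three examples of [8]. For each of them, Theorem 3 gives $\overline{\mathsf C}_{\rm DI}=[0,1]^2$, the square stated there.

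### C. Inner-product MAC

Let $x_1,x_2\in[0,1]^d$ and $Y\sim\operatorname{Bern}\big(\frac14+\frac1{2d}\langle x_1,x_2\rangle\big)$. Under maximal error, the region is $R_1+R_2\le\frac12$. Even a single encoder that controls both inputs has DI capacity $\frac12$. But $\rho_1=\rho_2=d$, so $\overline{\mathsf C}_{\rm DI}=[0,\frac d2]^2$. The varying message of one sender exposes all $d$ coordinates of the other, although the output is a single bit.

## V. Proof of Proposition 1

The construction is a product of parity-check codes [15] over the reals. It uses the disjoint repair groups of such codes, known as availability in distributed storage [16]. Estimating a polynomial of a mean from independent samples is classical [17].

We argue by induction on $D$, for all $\gamma$ at once. For $D=2$, take $N=\ell=1$ and let $G$ be the identity. Let $A$ be a left inverse of the Jacobian of $V$ at $0$, and put $T(y)=A(\mathbf e_y-V(\cdot|0))$, where $\mathbf e_y$ is the unit vector at $y$. Then

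$$\mathbb E\,T(Y)=A\big(V(\cdot|t)-V(\cdot|0)\big)=t+O(\|t\|^2).$$

Suppose that $(N,\ell,G,T)$ works for $D$, with $\ell\ge(1-\gamma/2)N$. The mean of $T$ is a smooth function of $t\in(\mathbb R^\ell)^r$. Hence there is a $D$-linear map $B$ with

$$\mathbb E\,T(Y^N)=t+B(t,\dots,t)+O(\|t\|^{D+1}). \tag{4}$$

### A. Code construction

Choose $L\ge2$ with $(1-1/L)^D\ge1-\gamma/2$. Use $L^D$ blocks of the given code, indexed by $v\in[L]^D$. Block $v$ carries $t^v\in(\mathbb R^\ell)^r$ and produces the estimate $T^v$.

*a) Encoding.* The data are $\mathbf t=(t^v)_{v\in[L-1]^D}$. Complete the array so that the entries on every axis-parallel line sum to zero. This is the tensor product of $D$ single parity-check codes. It is linear and acts on each real coordinate separately, so the $r$ inputs are still encoded separately and by the same map. The new parameters are

$$N'=NL^D,\qquad\ell'=\ell(L-1)^D\ge(1-\gamma)N'.$$

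*b) Estimation.* Let $\Lambda_j(v)$ be the line through $v$ in direction $j$, with $v$ removed. For $v\in[L-1]^D$, define

$$U^v_j=-\sum_{w\in\Lambda_j(v)}T^w,\qquad\tilde T^v=T^v-B(U^v_1,\dots,U^v_D).$$

### B. Error analysis

All entries of the array are $O(\|\mathbf t\|)$. By (4) and the parity checks,

$$\mathbb E\,U_j^v=t^v+O(\|\mathbf t\|^2).$$

The sets $\Lambda_1(v),\dots,\Lambda_D(v)$ are disjoint and the channel is memoryless, so $U_1^v,\dots,U_D^v$ are independent. Since $B$ is multilinear,

$$\mathbb E\,B(U_1^v,\dots,U_D^v)=B(\mathbb EU_1^v,\dots,\mathbb EU_D^v)=B(t^v,\dots,t^v)+O(\|\mathbf t\|^{D+1}).$$

Subtracting this from (4) gives $\mathbb E\,\tilde T^v=t^v+O(\|\mathbf t\|^{D+1})$. This is the claim for $D+1$. ∎

## VI. Conclusions

For smooth MACs with finite output, competition under maximal error is governed by the linear dependencies among the senders' tangent directions. The curvature of the channel law has no effect on the region. Without smoothness, interference can defeat identification even when all message tuples are pairwise distinguishable. Averaging over the other senders' messages removes the competition for finite MACs and for strictly positive smooth MACs.

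We have not determined the maximal-error region for finite input alphabets. For noiseless channels, that problem is the problem of uniquely decodable codes. In Theorem 3, positivity is used only in the converse, and we do not know whether it can be dropped.

## References

[1] J. JaJa, "Identification is easier than decoding," *Proc. FOCS*, 1985.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory* 35, 1989.

[3] M. J. Salariseddigh, U. Pereg, H. Boche and C. Deppe, "Deterministic identification over channels with power constraints," *IEEE Trans. Inf. Theory* 68, 2022.

[4] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," *IEEE Trans. Inf. Theory* 71, 2025.

[5] H. Boche, C. Deppe, S. Mahmoodi and G. Omidi, "Galaxy codes: advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

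[6] P. Colomer, C. Deppe, H. Boche and A. Winter, "Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap," arXiv:2604.11782.

[7] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168.

[8] J. Rosenberger, A. Ibrahim, C. Deppe and R. Ferrara, "Deterministic identification over multiple-access channels," arXiv:2306.11705.

[9] W. Labidi et al., "Identification codes and post-Shannon communication: theory, architectures, and emerging applications," arXiv:2607.14666.

[10] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.* 264, 1983.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.

[12] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

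[13] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.* 45, 2016.

[14] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete* 44, 1978.

[15] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory* 4, 1954.

[16] A. S. Rawat, D. S. Papailiopoulos, A. G. Dimakis and S. Vishwanath, "Locality and availability in distributed storage," *IEEE Trans. Inf. Theory* 62, 2016.

[17] P. R. Halmos, "The theory of unbiased estimation," *Ann. Math. Statist.* 17, 1946.
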